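\documentclass[11pt]{amsart}
\usepackage{amsmath, amssymb, amsthm, booktabs}
\usepackage{geometry}
\usepackage{enumitem}
\usepackage{hyperref}
\usepackage{parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\MC}{\operatorname{MC}}
\newcommand{\SOS}{\operatorname{SOS}}
\newcommand{\SDP}{\operatorname{SDP}}
\newcommand{\cut}{\operatorname{cut}}
\newcommand{\SDF}{\mathrm{SDF}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\title[Sum-of-Squares Exactness and Refutability]{The Complexity of Recognizing Sum-of-Squares Exactness and Refutability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
The standard semidefinite relaxation of Max-Cut is the first level of the sum-of-squares hierarchy. At that level, one can test in polynomial time whether a given cut attains the bound, and recognizing exactness is NP-complete. We classify both problems at every fixed level $d\ge2$, even for connected simple unweighted graphs. Testing whether a given maximum cut attains the bound is polynomial-time equivalent to exact semidefinite feasibility (SDF). Recognizing exactness is complete for the class of intersections of an NP language with a language reducible to SDF, so it belongs to NP if and only if SDF does. The same classification holds for the relaxation with triangle inequalities, for the Frieze--Jerrum relaxation of weighted Max-$k$-Cut with fixed $k\ge3$, and at all sufficiently high fixed levels for every finite, finite-valued constraint language not solved by the basic linear program.

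The proof simulates real quadratic equations by Boolean matching constraints. It also shows that, for every fixed $d\ge2$, deciding whether a 3-CNF formula has a level-$d$ refutation is equivalent to SDF. Unconditionally, it gives 6-CNF formulas on $n$ variables that have refutations of degree eight, although every rational sum-of-squares refutation, of any degree, takes $2^{n^{\Omega(1)}}$ bits to write out in monomials.
\end{abstract}
\maketitle

\section{Introduction}
For a graph $G=(V,E)$, write
\[
\cut_G(y)=\frac12\sum_{uv\in E}(1-y_uy_v),\qquad \MC(G)=\max_{y\in\{-1,1\}^V}\cut_G(y).
\]
A \emph{level-$d$ certificate} for a function $f$ on a Boolean cube is a matrix $Q\succeq0$, indexed by the multilinear monomials of degree at most $d$, such that $f=\sum_{\mu,\nu}Q_{\mu\nu}\mu\nu$ on the cube. Level $d$ thus corresponds to degree $2d$. The sum-of-squares hierarchy~\cite{Las,Par} consists of the bounds
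\[
\SOS_d(G)=\min\{t:\ t-\cut_G\text{ has a level-$d$ certificate}\}.
\]
The first is the semidefinite programming (SDP) bound of Goemans and Williamson~\cite{GW}. Let $\SDP_\triangle(G)$ be that bound strengthened by the triangle inequalities. These express nonnegativity of the \emph{triangle functions}: $T=1+y_uy_v+y_vy_w+y_uy_w$ and its images under sign changes of the variables. Since $T=T^2/4$ on the cube,
\[
\MC(G)\le\dots\le\SOS_3(G)\le\SOS_2(G)\le\SDP_\triangle(G)\le\SOS_1(G).
\]

Each bound $R$ gives two decision problems. \emph{Attainment} asks whether a given cut has value $R(G)$. \emph{Exactness} asks whether $R(G)=\MC(G)$. We compare them with \emph{semidefinite feasibility} (SDF): given rational symmetric matrices $A_0,\dots,A_m$, is there a real $\xi$ with
\[
A(\xi)=A_0+\xi_1A_1+\dots+\xi_mA_m\succeq0\,?
\]
All reductions are polynomial-time many-one reductions in the Turing model. We write $\NP\wedge\SDF$ for the class of languages $L_1\cap L_2$ with $L_1\in\NP$ and $L_2$ reducible to SDF.

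\subsection{Previous work}
At the first level, a cut determines the only dual solution that could certify it, so attainment is in P. Delorme and Poljak~\cite{DP} proved that exactness is NP-complete for weighted graphs, and Bhardwaj~\cite{Bha} proved this for connected simple unweighted graphs. The latter paper asks whether hardness extends to fixed higher levels. It also proves NP-hardness for relaxations of Max-$k$-Cut and Max-Bisection, leaving their membership in NP undecided.

SDF is not known to be in NP, nor to be NP-hard. By Ramana's exact theorem of the alternative~\cite{Ram}, it is equivalent to its complement. Comparison of numbers given by arithmetic circuits~\cite{TV} and simple stochastic games~\cite{BLS} reduce to it, and recent work places it in the counting hierarchy~\cite{Mei,OAI}. The closest result to our first theorem is due to Bhardwaj, Chen, and Narayanan~\cite{BCN}. They show that deciding whether a cut matrix is the \emph{unique} optimum of the first level is equivalent to SDF. The difficulty there lies in the primal optimal face, and the dual certificate is explicit.

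O'Donnell~\cite{OD} observed that sum-of-squares proofs of constant degree can require doubly exponential coefficients. Raghavendra and Weitz~\cite{RW} obtained this behavior up to high degree over Boolean variables, and Hakoniemi~\cite{Hak} proved an exponential bit-length bound for refutations of every degree. Those examples are systems of polynomial equations; we know of no earlier example consisting of clauses.

We take from~\cite{RW,Hak} the idea of replacing a real variable by a sum of Boolean variables, which rests on Grigoriev's knapsack lower bound~\cite{Gri}. Our Lemma~\ref{lem:urn} is a many-color form of Blekherman's theorem on symmetrized squares, presented in~\cite{LPWY}. Potechin~\cite{Pot} develops related uses of symmetry.

\subsection{Contributions}
Our first result answers the question of~\cite{Bha} about higher levels, with matching upper and lower bounds.

\begin{theorem}\label{thm:main}
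Let $R$ be $\SDP_\triangle$, or $\SOS_d$ for a fixed $d\ge2$.
\begin{enumerate}[label=(\alph*)]
\item Attainment is equivalent to SDF, even if the given cut is promised to be maximum.
\item Exactness is complete for $\NP\wedge\SDF$. In particular, it is in NP if and only if SDF is in NP.
\end{enumerate}
Both statements hold for connected simple unweighted graphs.
\end{theorem}

The obstacle is that a higher level may see through an encoding designed for a lower one. We address this with a transfer principle. A real variable becomes a sum of bits, and a quadratic equation becomes the requirement that a list of Boolean products has a prescribed number of ones. A matching enforces that number. We show that averaging over the matchings, and then over the bits, converts any low-degree Boolean certificate into a certificate valid on a box of \emph{real} points. An exact certificate for our graph then yields a polynomial with a local minimum at the origin, whose Hessian solves the given semidefinite system.

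Matching constraints can also be written as clauses. For a CNF formula over $0/1$ variables, identify each clause with the indicator $\kappa$ of its violation, a product of literals $v$ or $1-v$. A \emph{level-$d$ refutation} is an identity on the cube
\begin{equation}\label{eq:refutation}
-1=\sum_{\mu,\nu}Q_{\mu\nu}\mu\nu+\sum_\kappa g_\kappa\kappa,
\end{equation}
where $Q\succeq0$ is indexed as before, the $g_\kappa$ are multilinear, and $\deg g_\kappa+\deg\kappa\le2d$. Its \emph{coefficients} are the entries of $Q$ and the coefficients of the $g_\kappa$. A $k$-CNF has at most $k$ literals per clause.

\begin{theorem}\label{thm:cnf}
For every fixed $d\ge2$, deciding whether a 3-CNF has a level-$d$ refutation is equivalent to SDF, even if the formula is promised to be unsatisfiable.
\end{theorem}

So refutability of 3-CNFs in degree four is decidable in polynomial time if and only if every rational semidefinite system is. Writing a refutation down faces an unconditional obstruction. In measuring its \emph{bit length}, we allow arbitrary products of literals as monomials, write rational numbers as fractions in binary, and allow either a Gram matrix or an explicit weighted sum of squares.

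\begin{theorem}\label{thm:bits}
There are formulas $\Phi_s$ and $\Psi_s$ of size $s^{O(1)}$ with the following properties for all large $s$.
\begin{enumerate}[label=(\alph*)]
\item $\Phi_s$ is a 3-CNF with a rational level-$2$ refutation. Every refutation of $\Phi_s$ of level at most $s$ has a coefficient of absolute value at least $2^{2^{s-1}}$.
\item $\Psi_s$ is a 6-CNF with a rational level-$4$ refutation. Every rational refutation of $\Psi_s$, of any level, has bit length at least $(4/3)^s$.
\end{enumerate}
\end{theorem}

Finally, we extend Theorem~\ref{thm:main} to a dichotomy for finite-valued constraint languages (Theorem~\ref{thm:vcsp}) and to the Frieze--Jerrum relaxation (Theorem~\ref{thm:kcut}). The Max-Bisection relaxation of~\cite{Bha} behaves differently: its exactness problem is in NP.

Section~\ref{sec:certificates} gives the upper bounds, and Section~\ref{sec:transfer} proves the transfer principle. Theorem~\ref{thm:main} is proved in Section~\ref{sec:maxcut}, and Theorems~\ref{thm:cnf} and~\ref{thm:bits} in Section~\ref{sec:cnf}. Section~\ref{sec:extensions} contains the extensions, and Section~\ref{sec:conclusion} closes with open questions.

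\section{Optimality Certificates}
\label{sec:certificates}

\begin{lemma}\label{lem:upper}
Let $R$ be $\SDP_\triangle$, or $\SOS_d$ for a fixed $d$. Then $R(G)$ can be approximated within $1/4$ in polynomial time, attainment reduces to SDF, and exactness belongs to $\NP\wedge\SDF$.
\end{lemma}
\begin{proof}
In moment form, $R(G)$ is the maximum of a linear function over a rational spectrahedron of polynomial size. All coordinates lie in $[-1,1]$, and the moments of the uniform distribution are a strictly feasible rational point. The ellipsoid method therefore gives the approximation~\cite{GLS}. Strict feasibility also gives strong duality with dual attainment. Hence, for rational $t$, the statement $R(G)\le t$ is an instance of SDF. Taking $t$ to be the value of the given cut handles attainment.

For exactness, let $t$ be an integer nearest to the computed approximation. Since $\MC(G)$ is an integer, the relaxation is exact if and only if $\MC(G)\ge t$ and $R(G)\le t$.
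\end{proof}

This proof uses only bounded coordinates, an explicit strictly feasible point, and an integer discrete optimum. It applies equally to the relaxations of Sections~\ref{sec:vcsp} and~\ref{sec:kcut}.

\section{Simulating Real Equations by Boolean Constraints}
\label{sec:transfer}

\subsection{The Matching Construction}\label{sec:construction}
The input consists of integer polynomials $q_1,\dots,q_r$ of degree at most two in $\xi_1,\dots,\xi_n$, an integer radius $\rho\ge1$, and a level $d\ge2$. Put $N=\rho+8d$. Introduce $0/1$ variables $x_{i,1},\dots,x_{i,2N}$ for each $i$, and set
\[
\ell_i(x)=\sum_{a=1}^{2N}x_{i,a}-N .
\]
On the cube we can write
\begin{equation}\label{eq:count}
q_k(\ell(x))=\sum_{e\in E_k}\lambda_e\lambda'_e-M_k,\qquad M_k\ge2d,
\end{equation}
where $\lambda_e,\lambda'_e$ are literals and the index sets $E_k$ are disjoint. To do so, expand the left side into monomials with coefficients $\pm1$, allowing repetitions. With $\bar u=1-u$, apply
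\[
-uv=\bar u+u\bar v-1,\qquad -u=\bar u-1,\qquad 1=u+\bar u,\qquad \lambda=\lambda\lambda .
\]
Then add copies of $u+\bar u-1$ until $M_k\ge2d$.

For $e\in E_k$ and $1\le t\le M_k$, introduce variables $z_e$ and $m_{e,t}$. The \emph{main constraints} of block $k$ are the polynomials
\begin{equation}\label{eq:main}
\lambda_e\lambda'_e-z_e,\qquad z_e-\sum_t m_{e,t},\qquad \sum_{e\in E_k}m_{e,t}-1 .
\end{equation}
They vanish when $m$ matches the true products bijectively with $\{1,\dots,M_k\}$. By~\eqref{eq:count},
\begin{equation}\label{eq:telescope}
q_k(\ell(x))=\text{the sum of the main constraints of block $k$}
\end{equation}
on the cube. The \emph{axioms} are the main constraints, the polynomials $v^2-v$ for all variables $v$, and, within each block, the products
\[
m_{e,t}m_{e',t}\quad(e\ne e'),\qquad m_{e,t}m_{e,t'}\quad(t\ne t').
\]
Let $\mathcal I_D$ be the span of the polynomial multiples of axioms that have degree at most $D$. Let $S$ be the total number of variables. Both $S$ and the construction time are polynomial in $n,r,\rho,d$ and the absolute values of the coefficients of the $q_k$.

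\subsection{Averaging a Square}
Consider independent urns. Urn $k$ holds $M_k$ balls, of which $z_e$ have color $e\in E_k$. Call $z$ \emph{admissible} if its entries are nonnegative integers and $\sum_{e\in E_k}z_e=M_k$ for every $k$. In this subsection the counts need not be $0$ or $1$. Empty each urn in uniformly random order, and let $m_{e,t}$ indicate that position $t$ of the relevant urn receives color $e$.

Write $(z)_\tau=z(z-1)\cdots(z-\tau+1)$. Define an $\R[x,z]$-linear map $\E:\R[x,z,m]\to\R[x,z]$ as follows. A monomial in $m$ that assigns two colors to one position goes to zero. Otherwise, if it assigns color $e$ to $\tau_e$ distinct positions, it goes to
\begin{equation}\label{eq:moments}
\prod_k\frac{\prod_{e\in E_k}(z_e)_{\tau_e}}{(M_k)_{\sum_{e\in E_k}\tau_e}} .
\end{equation}
This map does not increase degree, and it is the true expectation whenever $z$ is admissible.

\begin{lemma}\label{lem:urn}
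For all urn sizes and every $D\ge0$, there are finitely many triples $(r_j,p_j,H_j)$ such that
\[
\E[g^2]=\sum_jp_j\,(H_jg)^2
\]
for every $g\in\R[x,z,m]$ of degree at most $D$, every real $x$, and every admissible $z$. Here $0\le r_j\le D$, the polynomial $p_j$ is a positive rational multiple of a product $\prod_e(z_e)_{\tau_e}$ of degree $2r_j$, and $H_j$ is a rational linear map into the polynomials in $x,z$ of degree at most $D-r_j$.
\end{lemma}
\begin{proof}
We use induction on $D$; the case $D=0$ is trivial. Reveal the positions one at a time, urn by urn, and let $g_t$ be the conditional expectation of $g$ after position $t$. Apply~\eqref{eq:moments} to the unrevealed positions, subtracting the revealed indicators from the counts. This expresses $g_t$ as a polynomial of degree at most $D$ in $x$, $z$, and the revealed indicators, depending linearly on $g$. Orthogonality of martingale differences gives
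\[
\E[g^2]=(\E g)^2+\sum_t\E[(g_t-g_{t-1})^2].
\]
The first term has the required form.

Suppose $t$ belongs to an urn of size $M$, and $b$ balls remain in that urn just before $t$ is revealed. If $b=1$, the term vanishes. Otherwise, for distinct colors $e,e'$, let $\Delta_{t,e,e'}g$ be the difference of the two polynomials obtained from $g_t$ by giving position $t$ the colors $e$ and $e'$. Monomials not involving position $t$ cancel, and the others lose a degree. Thus $\deg\Delta_{t,e,e'}g\le D-1$.

A variance is half the mean squared difference of two independent samples. Two independent choices among the remaining balls are distinct with probability $(b-1)/b$, and in that case they are distributed as the balls at positions $t$ and $t+1$. Therefore
\[
\E[(g_t-g_{t-1})^2]=\frac{b-1}{2b}\sum_{e\ne e'}\frac{z_ez_{e'}}{M(M-1)}\,\E'\bigl[(\Delta_{t,e,e'}g)^2\bigr].
\]
Here $\E'$ refers to the urns with these two positions removed and with $z_e,z_{e'}$ each decreased by one. The new counts are admissible unless $z_ez_{e'}=0$, in which case the summand is zero. Apply the induction hypothesis to $\E'$. Since $z\cdot(z-1)_\tau=(z)_{\tau+1}$, each resulting term has the required form, with $r_j$ increased by one.
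\end{proof}

\begin{lemma}\label{lem:division}
Let $P\in\R[x,z]$ have degree at most $D\le\min_kM_k$ and vanish for all $x$ and all admissible $z$. Then
\[
P=\sum_k u_k\Bigl(\sum_{e\in E_k}z_e-M_k\Bigr),
\]
where the $u_k$ have degree less than $D$ and depend linearly on $P$.
\end{lemma}
\begin{proof}
Divide by the displayed linear polynomials, eliminating one count from each urn. The remainder has degree at most $D$ in the other counts. It vanishes at all nonnegative integer points with coordinate sum at most $D$, because these extend to admissible points. Expand it in the basis $\prod_e(z_e)_{\tau_e}$ and evaluate at $z=\tau$ in order of increasing $\sum_e\tau_e$. Every coefficient is zero.
\end{proof}

\subsection{From Boolean Certificates to Real Certificates}

\begin{proposition}[Transfer principle]\label{prop:transfer}
Let $\varphi\in\R[\xi]$ have degree at most two. Suppose that
\begin{equation}\label{eq:boolean}
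\varphi(\ell(x))=\sum_{\mu,\nu}Q_{\mu\nu}\mu\nu+\sum_{\text{axioms }a}g_aa
\end{equation}
as polynomials, where $Q\succeq0$ is indexed by monomials of degree at most $d$ and $\deg(g_aa)\le2d$. Then
\begin{equation}\label{eq:real}
\varphi(\xi)=F(\xi)+\sum_ku_k(\xi)q_k(\xi)
\end{equation}
for polynomials $F,u_k$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item $F\ge0$ on the real box $[-\rho,\rho]^n$.
\item The coefficients of $F$ are rational linear combinations of the entries of $Q$.
\item If the entries of $Q$ and the coefficients of the $g_a$ have absolute value at most $\gamma$, then the coefficient vector of each $u_k$ has $\ell_1$-norm at most $S^{O(d^2)}\gamma$.
\end{enumerate}
\end{proposition}
\begin{proof}
\emph{Averaging the matchings.}
Apply $\E$ to~\eqref{eq:boolean}. The left side does not change. Take $p_j,H_j$ from Lemma~\ref{lem:urn} with $D=d$, and let $\mathbf H_j$ be the vector $(H_j\mu)_\mu$. At admissible $z$, the first sum on the right becomes $\sum_jp_j\mathbf H_j^\top Q\mathbf H_j$.

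The axioms fall into two groups. The last two types in~\eqref{eq:main}, together with $m_{e,t}^2-m_{e,t}$ and $m_{e,t}m_{e',t}$, vanish on every outcome of the urns. For these, $\E[g_aa]$ vanishes at admissible $z$. For each remaining axiom, $\E[g_aa]$ is a multiple of $x_{i,b}^2-x_{i,b}$, of $z_e^2-z_e$, or of $\lambda_e\lambda'_e-z_e$. This is immediate when the axiom does not involve $m$. For $m_{e,t}m_{e,t'}$ it follows from~\eqref{eq:moments}, since $\tau_e\ge2$ in each surviving monomial.

Let $P$ be $\E[\sum Q_{\mu\nu}\mu\nu]-\sum_jp_j\mathbf H_j^\top Q\mathbf H_j$ plus the terms $\E[g_aa]$ of the first group. It has degree at most $2d\le M_k$, so Lemma~\ref{lem:division} applies to it. Now substitute $z_e=\lambda_e\lambda'_e$ and restrict $x$ to the cube. The second group vanishes, and $\sum_ez_e-M_k$ becomes $q_k(\ell(x))$. Each $p_j$ becomes zero or $c_j\pi_j$, where $c_j>0$ is rational and $\pi_j$ is a product of at most $4r_j$ literals. Since $\pi_j=\pi_j^2$, we obtain, on the whole cube,
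\begin{equation}\label{eq:middle}
\varphi(\ell(x))=\sum_jc_j\,\mathbf G_j(x)^\top Q\,\mathbf G_j(x)+\sum_k\tilde u_k(x)\,q_k(\ell(x)).
\end{equation}
Here $\mathbf G_j=\pi_j\mathbf H_j$ has degree at most $4r_j+2(d-r_j)\le4d$, and $\deg\tilde u_k\le4d-2$.

\emph{Averaging the bits.}
For $\xi\in\{-N,\dots,N\}^n$, average~\eqref{eq:middle} over the points with $\ell(x)=\xi$. This is another urn experiment, in which urn $i$ has $N+\xi_i$ ones and $N-\xi_i$ zeros. By~\eqref{eq:moments}, the average of $\tilde u_k$ is a polynomial $u_k(\xi)$ of degree at most $4d-2$. By Lemma~\ref{lem:urn} with $D=4d$, the first sum averages to a polynomial of degree at most $8d$ of the form
\[
F(\xi)=\sum_j\tilde p_j(\xi)\,\mathbf h_j(\xi)^\top Q\,\mathbf h_j(\xi).
\]
The vectors $\mathbf h_j$ have rational polynomial entries. Each $\tilde p_j$ is a positive rational multiple of a product of factors $N\pm\xi_i-b$ with $0\le b<8d$. These factors are positive on $[-\rho,\rho]^n$, which proves (i) and (ii). Both sides of~\eqref{eq:real} have degree at most $8d\le2N$ and agree on $\{-N,\dots,N\}^n$, so they are equal as polynomials.

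\emph{Coefficients.}
There are $S^{O(d)}$ monomials of degree at most $2d$. The recursion in Lemma~\ref{lem:urn} has depth $O(d)$ and $S^{O(1)}$ branches at each step. Along a branch, we take expectations, fix a position, shift counts, and multiply by weights. Afterwards we divide, substitute, and take one more expectation. On polynomials of degree $O(d)$, each of these $O(d)$ operations multiplies the $\ell_1$-norm by at most $S^{O(d)}$. This proves (iii).
\end{proof}

The proposition does not assume that the Boolean constraints have a solution. We will use this freedom in Section~\ref{sec:cnf}.

\section{Hardness for Connected Simple Unweighted Graphs}
\label{sec:maxcut}

\subsection{The Base Feasibility Problem}
A \emph{completion} of a partially specified symmetric matrix will always mean a positive semidefinite completion. Call a partial matrix $C$ of order $2p\ge4$ \emph{paired} if:
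\begin{itemize}
\item its two diagonal $p\times p$ blocks are the Gram matrices of nonzero vectors $a_1,\dots,a_p$ and $b_1,\dots,b_p$ with entries in $\{0,\pm1,\pm2\}$;
\item its only other specified entries are $C_{i,p+i}=C_{p+i,i}\in\{0,1\}$.
\end{itemize}
A fully specified principal submatrix lies inside one block or is indexed by a pair $\{i,p+i\}$. In either case it is positive semidefinite.

We use the bound of Porkolab and Khachiyan~\cite{PK}: a feasible instance of SDF has a solution with $\|\xi\|_\infty\le2^{2^s}$, where $s$ is a fixed polynomial in the input length. The normal form below combines it with repeated squaring, as is done for a different normal form in~\cite{BCN}.

\begin{lemma}\label{lem:normal}
From an instance $A$ of SDF one can construct, in polynomial time, a paired matrix $C$ with polynomially bounded entries that has a completion if and only if $A$ is feasible. Every completion has entries $\eta_0>0,\eta_1,\dots,\eta_m$ such that $A(\eta_1/\eta_0,\dots,\eta_m/\eta_0)\succeq0$.
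\end{lemma}
\begin{proof}
Clear denominators, and consider the system
\[
\sum_{i=0}^m\eta_iA_i\succeq0,\qquad
\begin{pmatrix}t_{j+1}&t_j\\t_j&1\end{pmatrix}\succeq0\quad(0\le j<s),\qquad 2t_0=1,\qquad \eta_0=t_s .
\]
Every solution has $\eta_0>0$ and gives a solution of $A$. If $A$ is feasible, then $t_j=2^{-2^j}$ and $\eta_i=\eta_0\xi_i$ give a solution with all variables in $[-1,1]$. Let $\hat A$ be the direct sum of the displayed matrices. Choose an integer $R\ge1$ bounding its norm when the variables lie in $[-1,1]$, and put $Z=I-\hat A/R$. For such values of the variables, $\hat A\succeq0$ is equivalent to $\|Z\|\le1$ in operator norm.

Introduce a scalar equal to $1$ and a scalar copy of each entry of $Z$. The remaining conditions are homogeneous integer linear equations among scalars in $[-1,1]$. Suppose their coefficients are smaller than $2^L$ in absolute value. For each scalar $w=w_0$, introduce $w_1,\dots,w_L$ with $2w_{j+1}=w_j$. After division by $2^L$, each equation can be written in these scalars with coefficients in $\{0,\pm1\}$.

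Let $Y$ be the block-diagonal matrix formed from $Z$ and all the scalars. The norm conditions say that $\|Y\|\le1$. With $\epsilon_i$ denoting standard basis vectors, each equation takes the form $a^\top Yb=c$ with $c\in\{0,1\}$:
\begin{itemize}
\item an entry outside the blocks is set to zero by $a=\epsilon_i$, $b=\epsilon_j$;
\item the copy equation $Y_{ij}-Y_{kk}=0$ uses $a=\epsilon_i-\epsilon_k$, $b=\epsilon_j+\epsilon_k$;
\item a scalar equation $\sum_k\alpha_kY_{kk}=c$ uses $a=\sum_k\alpha_k\epsilon_k$, $b=\sum_k\epsilon_k$, where $k$ runs over the scalar positions.
\end{itemize}
List these equations as $(a_i,b_i,c_i)$, and let $C$ be the corresponding paired matrix. The first type puts every standard basis vector among both the $a_i$ and the $b_i$.

A solution $Y$ gives a completion with cross entries $a_i^\top Yb_j$, because $\left(\begin{smallmatrix}I&Y\\Y^\top&I\end{smallmatrix}\right)\succeq0$. Conversely, the Gram vectors of a completion have the form $Ua_i$ and $Vb_i$ for linear isometries $U,V$. Then $Y=U^\top V$ is a solution, and its entries are entries of the completion.
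\end{proof}

\subsection{The Penalty Construction}
Fix a paired matrix $C$ and a level $d\ge2$. Let
\[
\varphi(\xi)=\sum_{(i,j)\text{ specified}}C_{ij}\xi_i\xi_j .
\]
Apply Section~\ref{sec:construction} with $\rho=1$ to the polynomials $\xi_i\xi_j$, one for each unspecified pair $i<j$.

Let $\mathcal T$ be the cone of functions on the cube generated by squares of affine functions and by products $(a-b)(a-c)$, where $a,b,c$ are literals or constants $0,1$. These functions are nonnegative. Taking $a=0$ shows that $\mathcal T$ contains the product of any two literals.

\begin{lemma}\label{lem:penalty}
Each main constraint $\delta$ equals $\delta^+-\delta^-$ on the cube, where $\delta^\pm$ are integer quadratic polynomials that belong to both $\mathcal T$ and $\mathcal I_3$ and vanish at the Boolean zeros of $\delta$.
\end{lemma}
\begin{proof}
For $\delta=\lambda\lambda'-z$, take
\[
\delta^+=(z-\lambda)(z-\lambda'),\qquad \delta^-=z(1-\lambda)+z(1-\lambda').
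\]
Their sum is Rosenberg's penalty~\cite{Ros}, and their difference is $\delta+z^2-z$. Replacing $z$ by $\lambda\lambda'$ shows that $\delta^-\in\mathcal I_3$ and that it vanishes at the Boolean zeros of $\delta$. The same then holds for $\delta^+$.

Every other main constraint is $\pm(1-w)$, where $w$ is a sum of literals. Use $1-w=(1-w)^2-w(w-1)$. Both terms are multiples of $\delta$, and on the cube $w(w-1)$ is a sum of products of two literals.
\end{proof}

Put $K=2N^2\sum_{(i,j)\text{ specified}}|C_{ij}|$ and
\[
f=\varphi(\ell(x))+K\sum_\delta(\delta^++\delta^-),
\]
where the last sum is over all main constraints.

\begin{lemma}\label{lem:f}
The minimum of $f$ on the cube is zero, and a minimizer can be found in polynomial time. If $C$ has a completion, then $f\in\mathcal T$. If $f$ has a level-$d$ certificate $Q$, then $C$ has a completion whose entries are rational linear combinations of those of $Q$.
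\end{lemma}
\begin{proof}
If some $\delta$ is nonzero, then $\delta^++\delta^-\ge|\delta|\ge1$, and $f\ge0$ by the choice of $K$. Otherwise~\eqref{eq:telescope} gives $\ell_i\ell_j=0$ for every unspecified pair. The support of $\ell$ then indexes a fully specified submatrix, so again $f\ge0$. To obtain $f=0$, choose $x$ with $\ell(x)=0$ and match the $M_k$ true products of each block in order.

If $\hat C$ is a completion, then~\eqref{eq:telescope} gives
\[
f=\ell^\top\hat C\ell+\sum_{\substack{i<j\\ \text{unspecified}}}\ \sum_{\delta\text{ in block }ij}\bigl((K-2\hat C_{ij})\delta^++(K+2\hat C_{ij})\delta^-\bigr).
\]
Since $|\hat C_{ij}|\le\max_lC_{ll}\le K/2$, this function lies in $\mathcal T$.

Finally, suppose $Q$ is a level-$d$ certificate. Multilinear reduction shows that $f-\sum Q_{\mu\nu}\mu\nu\in\mathcal I_{2d}$. The penalties also lie in $\mathcal I_{2d}$, so Proposition~\ref{prop:transfer} applies. It gives a polynomial
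\[
F(\xi)=\varphi(\xi)-\sum_{\substack{i<j\\ \text{unspecified}}}u_{ij}(\xi)\,\xi_i\xi_j
\]
that is nonnegative near the origin. It has no constant or linear terms, so its quadratic part is positive semidefinite. The matrix of that quadratic part agrees with $C$ on all specified entries. Property (ii) gives the assertion about its entries.
\end{proof}

\subsection{The Graph and Its Exactness}

\begin{proposition}\label{prop:graph}
Given an instance $A$ of SDF and $d\ge2$, one can construct a connected simple unweighted graph $G$ and a maximum cut of $G$, in time polynomial in $d$ and the length of $A$, such that
\[
A\text{ feasible}\ \Longrightarrow\ \SDP_\triangle(G)=\MC(G),\qquad
A\text{ infeasible}\ \Longrightarrow\ \SOS_d(G)>\MC(G).
\]
\end{proposition}
\begin{proof}
Construct $C$ and $f$ as above. Introduce a root sign $y_0$, and write each $0/1$ variable $v$ as $(1-y_0y_v)/2$. Then $4f$ is a constant plus $\sum_{u<v}w_{uv}y_uy_v$, with polynomially bounded integers $w_{uv}$. Under this substitution, every generator of $\mathcal T$ becomes the square of a linear form or a positive multiple of a triangle function.

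If $w_{uv}>0$, join $u$ and $v$ by $w_{uv}$ paths of length three. If $w_{uv}<0$, join them by $|w_{uv}|$ paths of length two. To ensure connectedness, also join the root to every $v$ by one path of each length. All internal vertices are new, so the graph is simple.

With its endpoints fixed, a path of length three has at least $(1+y_uy_v)/2$ uncut edges. A path of length two has at least $(1-y_uy_v)/2$. Alternating the internal signs, starting from $u$, attains these bounds. For a path $u,a,v$, the excess over the bound is
\[
\tfrac12(1+y_uy_a+y_ay_v+y_uy_v).
\]
For a path $u,a,b,v$, it is
\[
\tfrac12(1+y_uy_a+y_ay_b+y_uy_b)+\tfrac12(1-y_uy_b+y_by_v-y_uy_v).
\]
The lower bounds sum to $2f$ plus a constant. Since $\min f=0$,
\begin{equation}\label{eq:gap}
\MC(G)-\cut_G=2f+\text{the sum of the excesses}.
\end{equation}
A minimizer of $f$ therefore extends to a maximum cut.

If $A$ is feasible, then $f\in\mathcal T$. The right side of~\eqref{eq:gap} is then a nonnegative combination of squares of linear forms and triangle functions, so $\SDP_\triangle(G)=\MC(G)$. Conversely, suppose $\MC(G)-\cut_G$ has a level-$d$ certificate. Set $y_0=1$ and substitute the alternating internal signs. This rational affine substitution gives a level-$d$ certificate for $2f$. By Lemmas~\ref{lem:f} and~\ref{lem:normal}, $A$ is feasible.
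\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:upper} gives the upper bounds, and Proposition~\ref{prop:graph} completes (a). For (b), fix $d\ge2$. We reduce any $L_1\cap L_2\in\NP\wedge\SDF$ to connected simple graphs so that
\begin{equation}\label{eq:promise}
\text{yes}\ \Longrightarrow\ \SDP_\triangle=\MC,\qquad \text{no}\ \Longrightarrow\ \SOS_d>\MC .
\end{equation}
Proposition~\ref{prop:graph} gives such a graph $G_2$ for $L_2$.

For $L_1$, the reduction of~\cite[Section~3]{Bha} gives a connected simple graph $G_1$ and an integer $t=\SOS_1(G_1)$, with $\MC(G_1)=t$ exactly on yes-instances. Approximate $\SOS_d(G_1)$ within $1/4$. If the result is below $t-1/2$, the input is a no-instance, and we replace $G_1$ by a fixed graph with $\SOS_d>\MC$ from Proposition~\ref{prop:graph}. Otherwise $\SOS_d(G_1)>t-1$, and $G_1$ already satisfies~\eqref{eq:promise}.

Join $G_1$ and $G_2$ by one edge. The maximum cut is now $\MC(G_1)+\MC(G_2)+1$, and the bound $\SDP_\triangle$ is at most the corresponding sum of bounds. This proves the first implication. For the second, let $u$ be the endpoint of the new edge in $G_1$. Substitute $\pm y_u$ for the variables of $G_2$, following a maximum cut of $G_2$ and cutting the new edge. An exact level-$d$ certificate for the joined graph becomes one for $G_1$. The same argument applies to $G_2$.
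\end{proof}

At the first level, an exact graph has a rational certificate. At later levels, any real number field can be forced.

\begin{corollary}
For every real algebraic number $\alpha$ and every $d\ge2$, there is a connected simple unweighted graph $G$ with $\SDP_\triangle(G)=\MC(G)$ such that the entries of every level-$d$ certificate for $\MC(G)-\cut_G$ generate a field containing $\alpha$.
\end{corollary}
\begin{proof}
Assume $\alpha$ is irrational, with minimal polynomial $P$, and choose a rational interval $[a,b]$ containing $\alpha$ and no other root. Consider the linear functionals $L$ on $\R[T]/(P)$ that satisfy
\[
L(1)=1,\qquad L(g^2)\ge0,\qquad L\bigl((T-a)(b-T)g^2\bigr)\ge0\quad\text{for all }g .
\]
This is a rational semidefinite system in the values $L(T^j)$. The algebra is a product of copies of $\R$ and $\mathbb C$. The second condition makes $L$ a nonnegative combination of evaluations at real roots, and the third leaves only $\alpha$. So the system has a unique solution, with $L(T)=\alpha$. Apply Proposition~\ref{prop:graph}, and use the last assertions of Lemmas~\ref{lem:f} and~\ref{lem:normal}.
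\end{proof}

\begin{remark}
We prove no lower bound on the positive gap in Proposition~\ref{prop:graph}. For fixed $d$, a singly exponential lower bound would put SDF in P by the ellipsoid method. Theorem~\ref{thm:main} concerns exact equality and does not obstruct approximation of $\SOS_d(G)$.
\end{remark}

\section{Refutations of CNF Formulas}
\label{sec:cnf}

\subsection{The Clause Construction}
Given $q_1,\dots,q_r$, $\rho$, and $d$, apply Section~\ref{sec:construction} with level $d+2$. Each linear main constraint says $v_1+\dots+v_h=v$, where $v$ is a variable or the constant $1$. Replace it by
\[
w_0=0,\qquad w_i=w_{i-1}+v_i\quad(1\le i\le h),\qquad w_h=v,
\]
with new $0/1$ variables $w_i$ and addition over the integers. Keep the equations $z_e=\lambda_e\lambda'_e$. Every equation now involves at most three variables. Let $\Phi$ contain one clause for each assignment to those variables that violates the equation.

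\begin{lemma}\label{lem:cnf}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item If $-1=\sigma+\sum_kc_kq_k$, where the $c_k$ are constants and $\sigma$ is a nonnegative combination of squares of affine functions, then $\Phi$ has a level-$2$ refutation. It is rational if this identity is.
\item A level-$d$ refutation of $\Phi$ gives an identity~\eqref{eq:boolean} at level $d+2$ with $\varphi=-1$. Its coefficients grow by a factor of at most $S^{O(d)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), substitute $\xi=\ell(x)$. On the cube, the difference of the two sides of each short equation is an integer combination of its clause polynomials. By telescoping and~\eqref{eq:telescope}, so is each $q_k(\ell(x))$.

For (b), turn~\eqref{eq:refutation} into a polynomial identity by adding multiples of $v^2-v$, and substitute $w_i=v_1+\dots+v_i$. It suffices to show that each clause polynomial and each $w_i^2-w_i$ is sent into $\mathcal I_4$. All terms will then have degree at most $2d+4$.

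For a clause of $z_e=\lambda_e\lambda'_e$, replacing $z_e$ by $\lambda_e\lambda'_e$ leaves a polynomial of degree at most four that vanishes on the cube. For the other polynomials, first replace $v$ by $v_1+\dots+v_h$ if $v$ is a variable. The clause of $w_h=1$ becomes an axiom up to sign. Every remaining polynomial has degree at most three in the $v_i$ and vanishes at the Boolean points where at most one $v_i$ equals $1$. The axioms $v_i^2-v_i$ and $v_iv_j$ reduce it to an affine polynomial with the same property, which is zero. All these substitutions and reductions multiply coefficients by at most $S^{O(d)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cnf}]
For fixed $d$, the existence of~\eqref{eq:refutation} is a semidefinite system of polynomial size. For hardness, take $C$ from Lemma~\ref{lem:normal}. The real variables are $\xi_0$ and the coordinates of vectors $v_1,\dots,v_{2p}\in\R^{2p}$. The equations are
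\[
2\xi_0-1=0,\qquad \langle v_i,v_j\rangle-C_{ij}=0\quad((i,j)\text{ specified}).
\]
Construct $\Phi$ with $\rho=\max_iC_{ii}$. The first equation has no integer solution, so $\Phi$ is unsatisfiable.

If $C$ has a completion, the equations have a real solution in the box of radius $\rho$. A level-$d$ refutation would give~\eqref{eq:real} with $\varphi=-1$, which is impossible at that point.

Suppose $C$ has no completion. The projection of the positive semidefinite cone onto the specified entries is closed, since these include the diagonal. Separation gives a matrix $Y\succeq0$, supported on the specified entries, with $\langle Y,C\rangle=-1$. Thus
\[
-1=\sum_{i,j}Y_{ij}\langle v_i,v_j\rangle-\sum_{i,j}Y_{ij}\bigl(\langle v_i,v_j\rangle-C_{ij}\bigr),
\]
and Lemma~\ref{lem:cnf}(a) gives a level-$2$ refutation. We have reduced the complement of SDF to refutability, and SDF reduces to its complement by~\cite{Ram}.
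\end{proof}

\subsection{Coefficients and Bit Length}

\begin{proof}[Proof of Theorem~\ref{thm:bits}]
Let $\Phi_s$ be the formula constructed with $\rho=1$ and $d=s$ from
\[
2\xi_0-1=0,\qquad \xi_{j+1}-\xi_j^2=0\quad(0\le j<s),\qquad \xi_s=0 .
\]
Put $\theta_j=2^{-2^j}$. Modulo the linear span of these equations, $\xi_0-\theta_0\equiv0$ and
\[
\xi_{j+1}-\theta_{j+1}\equiv(\xi_j-\theta_j)^2+2\theta_j(\xi_j-\theta_j).
\]
By induction, $-\theta_s$ is congruent to a positive rational combination of squares of affine functions. Dividing by $\theta_s$ and applying Lemma~\ref{lem:cnf}(a) gives a rational level-$2$ refutation.

Now take a refutation of level at most $s$, with coefficients bounded by $\gamma$. Apply Lemma~\ref{lem:cnf}(b), and evaluate~\eqref{eq:real} at $\theta$. Only the last equation fails there, so its multiplier $u$ satisfies
\[
-1\ge u(\theta)\,2^{-2^s},\qquad |u(\theta)|\le S^{O(s^2)}\gamma .
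\]
Since $S=s^{O(1)}$, this proves (a).

For (b), we use the standard XOR substitution and random restriction; see~\cite{BS}. Replace each variable $v$ of $\Phi_s$ by $v'\oplus v''$. Expand each clause into at most eight clauses of width at most six, one for each violating assignment, and call the result $\Psi_s$. The substitution $v=v'+v''-2v'v''$ gives a rational level-$4$ refutation.

Suppose $\Psi_s$ has a rational refutation of bit length $L<(4/3)^s$. Independently for each $v$, choose one of $v',v''$ uniformly and fix it to a uniform bit. Replace the other by $v$ or $1-v$ so that their XOR is $v$. Each clause polynomial becomes zero or a clause polynomial of $\Phi_s$. A product of literals that meets at least $s$ pairs survives with probability at most $(3/4)^s$. The refutation lists at most $L$ products, so some restriction kills all such products. The restricted identity is a refutation of $\Phi_s$ of level at most $s$. After expanding the literals and collecting terms, its coefficients are at most $2^{O(L)}$. For large $s$, this contradicts (a).
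\end{proof}

\section{Extensions to Other Optimization Problems}
\label{sec:extensions}
Table~\ref{tab:results} lists the results of this section.

\begin{table}[htbp]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
Problem & Relaxation & Attainment & Exactness\\
\midrule
$\Gamma$ solved by the basic LP & fixed level $d\ge d_0(\Gamma)$ & in P & always exact\\
every other finite $\Gamma$ & fixed level $d\ge d_0(\Gamma)$ & equivalent to SDF & $\NP\wedge\SDF$-complete\\
Max-$k$-Cut, fixed $k\ge3$ & Frieze--Jerrum & equivalent to SDF & $\NP\wedge\SDF$-complete\\
Max-Bisection & basic SDP & in P & NP-complete\\
\bottomrule
\end{tabular}
\medskip
\caption{Attainment and exactness for the relaxations of Section~\ref{sec:extensions}.}
\label{tab:results}
\end{table}

\subsection{Finite-Valued Constraint Satisfaction}\label{sec:vcsp}
Let $\Gamma$ be a finite set of rational-valued functions on powers of a finite domain $D$. After scaling, their values are integers. An instance $I$ is a sum of functions from $\Gamma$ applied to tuples of variables, with repetitions allowed, and is to be minimized. Its level-$d$ bound is the largest $t$ such that $I-t$ is, as a function, a sum of squares of polynomials of degree at most $d$ in the indicators $[y_v=a]$. The \emph{basic LP} minimizes over local distributions, one for each term, with consistent single-variable marginals. It \emph{solves} $\Gamma$ if its value is the optimum on every instance.

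A \emph{unary fractional polymorphism} is a distribution on maps $g:D\to D$ such that
\begin{equation}\label{eq:fractional}
\E_g\,\psi(g(\mathbf a))\le\psi(\mathbf a)\qquad\text{for all $\psi\in\Gamma$ and all tuples $\mathbf a$}.
\end{equation}
The language is a \emph{core} if all such distributions are supported on permutations. We use the following theorem of Thapper and \v Zivn\'y~\cite{TZ}. If the basic LP does not solve a core, then there are distinct $a,b$ and a binary function $h$ with $\operatorname{argmin}h=\{(a,b),(b,a)\}$ that is \emph{expressible with constants}. This means that $h$ is obtained by fixing arguments, taking nonnegative rational combinations, and minimizing over auxiliary variables.

\begin{theorem}\label{thm:vcsp}
For each such $\Gamma$ there is $d_0$ with the following property. If the basic LP solves $\Gamma$, then level $d_0$ is exact on all instances. Otherwise, for each fixed $d\ge d_0$, attainment at level $d$ is equivalent to SDF, even for an optimal assignment, and exactness is complete for $\NP\wedge\SDF$.
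\end{theorem}
\begin{proof}
A nonnegative function of at most $d$ variables is the square of a polynomial of degree at most $d$ in their indicators. If the basic LP solves $\Gamma$, its dual writes $I-\min I$ as a sum of nonnegative functions, each depending on one term's variables or on a single variable. This proves the first assertion. For the second, the upper bounds follow as in Lemma~\ref{lem:upper}. The lower bounds use the usual passage to a core~\cite{HKP,TZ}; we include it to keep track of the level.

\emph{The core.}
Choose a minimal $D'\subseteq D$ such that every instance has an optimal assignment into $D'$, and let $\Gamma'$ be the restriction to $D'$. Any nonnegative rational weighting of the pairs $(\psi,\mathbf a)$ defines, up to scaling, an instance with variable set $D$. Some map $D\to D'$ costs no more than the identity on it. By the minimax theorem, some distribution $\omega$ on maps $D\to D'$ satisfies~\eqref{eq:fractional}. Pushing local distributions forward by $\omega$ shows that the basic LP does not solve $\Gamma'$.

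Every map in the support of a unary fractional polymorphism of $\Gamma'$ sends optimal assignments to optimal assignments. By minimality it is a permutation, so $\Gamma'$ is a core. Summing~\eqref{eq:fractional} over $\mathbf a$ then forces equality throughout. Thus $\psi$ is an average of vectors $\psi\circ g$ with the same Euclidean norm, and all of them equal $\psi$. Each such $g$ is therefore an automorphism. Apply Farkas' lemma to each map that is not an automorphism, and add the resulting weightings. This gives an instance $J$ on variables $(z_c)_{c\in D'}$ whose minimizers over $D'$ are exactly the automorphisms.

\emph{An edge gadget.}
Take $h,a,b$ for $\Gamma'$. Symmetrize $h$ and subtract its minimum. Put $u(y)=\min_{y'}h(y,y')$ and $w(y)=\min_{y'}\{Kh(y,y')+h(y',y')\}$. Then $u$ vanishes exactly on $\{a,b\}$, and for large $K$ we have $w(a)=h(b,b)$ and $w(b)=h(a,a)$. For large $K'$, a positive affine rescaling of
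\[
2h(y,y')+w(y)+w(y')+K'\bigl(u(y)+u(y')\bigr)
\]
equals $[y=y']$ on $\{a,b\}^2$ and is at least $1$ elsewhere.

In its expression, replace each constant $c$ by $z_c$, and add a large multiple of $J-\min J$. Call the result $H(z,y,y',t)$, where $t$ lists the auxiliary variables. Let $\chi(z,y)$ be $1$ if $y=z_a$ and $-1$ otherwise. Over $D'$,
\begin{equation}\label{eq:local}
H(z,y,y',t)\ge[\chi(z,y)=\chi(z,y')].
\end{equation}
This follows by symmetry if $z$ is an automorphism, and from the added penalty if it is not. When $z$ is the identity and $y,y'\in\{a,b\}$, some $t$ gives equality.

\emph{The reduction.}
For a graph $G$, let $I_G=\sum_{uv\in E}H(z,y_u,y_v,t_{uv})$. Up to a fixed positive factor and an additive constant, this is an instance of $\Gamma$. Its minimum is $|E|-\MC(G)$, and a maximum cut gives an optimal assignment.

Suppose $\SOS_2(G)=\MC(G)$. Substitute $\chi(z,y_v)$ into the certificate and add the slacks of~\eqref{eq:local}. This gives an exact certificate over $D'$, at a level depending only on $\Gamma$. To extend it to $D$, write
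\[
I_G-\min I_G=\bigl(I_G-\E_{g\sim\omega}\,I_G\circ g\bigr)+\E_{g\sim\omega}\bigl(I_G\circ g-\min I_G\bigr).
\]
The first part is a sum of nonnegative functions of bounded arity, and composition with $g$ preserves the level. This defines $d_0$.

Conversely, take an exact level-$d$ certificate for $I_G$. Fix $z$ to the identity, encode each $y_v\in\{a,b\}$ by a sign, and choose $t_{uv}$ optimally as a function of its two signs. The result is an exact level-$2d$ certificate for $G$. Proposition~\ref{prop:graph} and~\eqref{eq:promise}, applied at level $2d$, complete the proof.
\end{proof}

\subsection{Max-\texorpdfstring{$k$}{k}-Cut}\label{sec:kcut}
For a nonnegative weight matrix $W$, the Frieze--Jerrum relaxation~\cite{FJ} is
\[
\max\Bigl\{\frac{k-1}{k}\sum_{u<v}W_{uv}(1-X_{uv}):\ X\succeq0,\ X_{uu}=1,\ X_{uv}\ge-\frac1{k-1}\Bigr\}.
\]

\begin{theorem}\label{thm:kcut}
Fix $k\ge3$, and let the weights be nonnegative integers written in unary. For the Frieze--Jerrum relaxation, attainment is equivalent to SDF, even for an optimal partition, and exactness is complete for $\NP\wedge\SDF$.
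\end{theorem}
\begin{proof}
The upper bounds follow as in Lemma~\ref{lem:upper}. The identity is strictly feasible, so complementary slackness characterizes optimality. A partition $V_1,\dots,V_k$ attains the bound if and only if there are vectors $s_u$, the Gram vectors of a dual slack, such that:
\begin{itemize}
\item $\langle s_u,s_v\rangle\le W_{uv}$ for $u\ne v$, with equality inside each part;
\item the $k$ sums $\sum_{u\in V_c}s_u$ are equal.
\end{itemize}
The second condition expresses orthogonality of the slack to the partition matrix: up to scaling, the only linear relation among the $k$ simplex vectors is that they sum to zero.

Take a paired matrix $C$ from Lemma~\ref{lem:normal}, and let $\Lambda=1+\max_iC_{ii}$. Each part will have $2p$ vertices. Those of $V_1$ are the pairs $(i,\sigma)$ with $i\le p$ and $\sigma=\pm1$. Those of $V_2$ are the pairs with $p<i\le2p$. Give distinct vertices $(i,\sigma)$ and $(j,\sigma')$ weight $\Lambda+\sigma\sigma'C_{ij}$ if this entry is specified, and $2\Lambda$ otherwise. All other pairs of vertices have weight $\Lambda$.

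If $C$ has a completion with Gram vectors $v_i$, choose $h$ orthogonal to them with $\|h\|^2=\Lambda$. Assign $h+\sigma v_i$ to $(i,\sigma)$ and $h$ to every other vertex. Both conditions hold.

Conversely, suppose the vectors $s_u$ exist, and write the common sum as $2ph$. Summing over $V_3$ gives $\langle s_u,2ph\rangle\le2p\Lambda$ for $u\in V_1$. The Gram matrix of $V_1$ agrees off the diagonal with the matrix $(\Lambda+\sigma\sigma'C_{ij})$, whose row sums are $2p\Lambda$. It is therefore that matrix minus a nonnegative diagonal matrix. Choose nonzero numbers $\beta_1,\dots,\beta_p$ with sum zero. The vector with entry $\beta_i$ at both $(i,\pm1)$ lies in the kernel of $(\Lambda+\sigma\sigma'C_{ij})$, so the subtracted diagonal must vanish. The same holds for $V_2$.

It follows that $s_{(i,\sigma)}=h+\sigma v_i$, where $\|h\|^2=\Lambda$, each $v_i$ is orthogonal to $h$, and the $v_i$ realize the two diagonal blocks of $C$. The inequalities $\Lambda\pm\langle v_i,v_{p+i}\rangle\le\Lambda\pm C_{i,p+i}$ force the remaining specified entries. Thus the partition attains the bound exactly when $C$ has a completion.

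To make the supplied partition optimal, approximate the bound within $1/4$. If the result exceeds the partition's value by at most $1/2$, integrality shows that the partition is optimal. Otherwise $C$ has no completion, and we output $K_{k+1}$ with an optimal partition. This graph is not exact: its optimum is $\binom{k+1}2-1$, whereas $X_{uv}=-1/k$ has value $\binom{k+1}2-\frac{k+1}{2k}$.

Finally, both optima are additive over disjoint unions. Taking the union with an instance from the strong NP-hardness reduction of~\cite[Theorem~2]{Bha} proves hardness for $\NP\wedge\SDF$.
\end{proof}

\subsection{Max-Bisection}
The basic Max-Bisection SDP adds $\mathbf1^\top X\mathbf1=0$ to the Goemans--Williamson relaxation. Its exactness problem is NP-hard~\cite{Bha}.

\begin{proposition}
For this relaxation with rational weights, attainment is in P. Hence exactness is NP-complete.
\end{proposition}
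\begin{proof}
Let the graph have $n$ vertices and Laplacian $L$. Regard feasible matrices as operators on $\mathbf1^\perp$, where $(nI-\mathbf1\mathbf1^\top)/(n-1)$ is strictly feasible. A bisection $y$ attains the bound if and only if some matrix $\operatorname{Diag}(\beta)-L$ is positive semidefinite on $\mathbf1^\perp$ and sends $y$ to a multiple $\tau\mathbf1$. The latter condition says that $\beta_i=y_i(Ly)_i+\tau y_i$. What remains is a rational semidefinite system in the single variable $\tau$. Systems with a fixed number of variables are decidable in polynomial time~\cite{PK}.
\end{proof}

\section{Summary and Conclusion}
\label{sec:conclusion}
The efficient test for attainment of the Goemans--Williamson bound extends to the next level only if all of SDF is in P. For Max-Cut, every fixed level from two onward has the same attainment and exactness complexity. The same is true at sufficiently high fixed levels for each finite, finite-valued language that the basic LP does not solve. For 3-CNFs, refutability at any fixed level $d\ge2$ is again equivalent to SDF. Moreover, a CNF with a refutation of constant degree need not have any sum-of-squares refutation of polynomial bit length.

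Three questions remain. Our graphs have unbounded degree, and we do not know whether Theorem~\ref{thm:main} holds for cubic graphs. Theorem~\ref{thm:vcsp} does not classify the levels below $d_0(\Gamma)$, where Max-Cut shows that attainment can be easy for an NP-hard language. Finally, it would be interesting to improve the exponent in Theorem~\ref{thm:bits}, ideally to a bit-length bound of $2^{\Omega(n)}$ for formulas on $n$ variables.

\end{document}
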